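# On the Optimality of Lagged Particle Approximations of Feynman-Kac Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion Monte Carlo (DMC) approximates the leading eigenvalue of a Feynman-Kac operator with a population of $N$ walkers. Controlling the population creates a bias, which is commonly reduced by reweighting over a lag $l$. We ask whether some other branching rule or estimator can do better. We consider all schemes that advance at most $N$ walkers, generation by generation, by simulating the Markov kernel. For exponentially stable models and fixed $N$, we prove that the minimax number of moves needed for accuracy $\varepsilon$ is $\varepsilon^{-2-\Theta(1/N)}$, and that lagged DMC attains this order. The Monte Carlo cost $\mathcal O(\varepsilon^{-2})$ is attainable if and only if $N$ is at least of order $\log(1/\varepsilon)$. Under the usual strong mixing assumption the same law holds with $\log(1/\varepsilon)$ replaced by $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and it is attained by a new estimator that combines several lags. The lower bounds hold for reversible kernels, which are those of interest in physics.

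## 1 Introduction

Let $M$ be a Markov kernel on a state space $\mathsf E$ and let $G$ be a bounded positive function. For a Markov chain $(X_p)$ with kernel $M$ and initial law $\eta_0$, the Feynman-Kac measures are
$$
\eta_n(\varphi)=\frac{\mathbb E\big[\varphi(X_n)\prod_{p<n}G(X_p)\big]}{\mathbb E\big[\prod_{p<n}G(X_p)\big]} .
$$
Under stability conditions they converge to a limit $\eta_\infty$, and $\lambda=\eta_\infty(G)$ is the leading eigenvalue of $Q(x,dx')=G(x)M(x,dx')$; see [8]. In physics $\lambda$ gives a ground-state energy. In rare-event problems it gives a survival rate.

DMC estimates $\lambda$ by moving $N$ walkers with $M$ and resampling them with $G$. Its time averages have a bias of order $1/N$, known as the population control bias. The classical remedy weights each measurement by the product of the mean potentials over the previous $l$ steps [12, 17, 6, 1].

Awadelkarim, Caffarel, Del Moral and Jasra [2] proved that this lagged estimator has asymptotic bias $\mathcal O(e^{-\kappa l}/N)$. They concluded that a small population, run for a long time, is justified. They left open how the variance depends on $(N,l)$, and suggested the order $l^2/N$. They also described the optimal choice of the stochastic rules and of the estimator as a central issue. Caffarel, Del Moral and Gerber [4] have since extended the estimator to excited states. Del Moral, Gerber and Jasra [9] have obtained sharper non-asymptotic bounds, valid on non-compact spaces.

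These are upper bounds for particular algorithms. They do not say whether the conflict between bias and variance belongs to the lagged estimator or to population control itself. Lower bounds are known for a different task: Golowich et al. [11] show that a myopic particle filter needs $\Omega(\log H/\log\log H)$ particles to sample a path of length $H$. Nemec [13] gives numerical evidence on how the cost of DMC grows with the size of the physical system. Neither work addresses the accuracy that $N$ walkers can reach at a given cost. This is the question that we study here.

### 1.1 Summary of Main Results and Article Structure

Let $\mathcal T(\varepsilon,N)$ be the least number of simulated moves with which some $N$-walker scheme estimates $\lambda$ to accuracy $\varepsilon$ throughout a class of models. Selection, weighting, population control and post-processing are unrestricted. Put $l_\varepsilon=\log(1/\varepsilon)$ for exponentially stable models, and $l_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$ under the strong mixing assumption of [2]. We prove the following.

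- Even for reversible kernels,
$$\mathcal T(\varepsilon,N)\ge c\,\varepsilon^{-2}\big(1+l_\varepsilon/N+N^{-13}e^{c\,l_\varepsilon/N}\big).$$
This is Theorem 4.1, our main result.
- Conversely, $\mathcal T(\varepsilon,N)\le C\varepsilon^{-2}e^{C l_\varepsilon/N}$. Ordinary DMC achieves this, with the lagged estimator in the first class and a multi-lag estimator in the second. This is Theorem 4.2.
- Hence order $l_\varepsilon$ walkers are necessary and sufficient for the Monte Carlo cost, and every scheme obeys a trade-off between bias and variance. These are Corollaries 4.1 and 4.2.

Section 2 defines the models and the schemes, and Section 3 gives the two estimators. Section 4 states and discusses the results. The technical proofs are in the appendix.

## 2 Feynman-Kac Formulae and Particle Schemes

### 2.1 Notation

State spaces are standard Borel. We write $\mu(\varphi)=\int\varphi\,d\mu$. The supremum norm is $\|\cdot\|$, the $\mathbb L_2$ norm of a random variable is $\|\cdot\|_2$, and $\|\mu-\nu\|_{\rm tv}=\sup_B|\mu(B)-\nu(B)|$. The positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions of Section 4.1.

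### 2.2 Feynman-Kac Semigroups

A *model* is a quadruple $(\mathsf E,\eta_0,G,M)$. It is *reversible* if $M$ is reversible with respect to some probability measure. The normalized semigroup is
$$
\Phi^l(\mu)(\varphi)=\frac{\mu Q^l(\varphi)}{\mu Q^l(1)},\qquad \Phi=\Phi^1 ,
$$
so that $\eta_n=\Phi^n(\eta_0)$ and $\eta_\infty Q=\lambda\eta_\infty$.

### 2.3 Schemes with $N$ Walkers

An *$N$-walker scheme with budget $T$* is given $(\mathsf E,\eta_0,G)$ and has access to $M$ by simulation. It creates at most $T$ walkers, one at a time, in successive non-empty generations $0,1,2,\dots$, each of size at most $N$. A new walker is of one of two kinds:

- a child of a walker of the preceding generation, drawn from $M(x,\cdot)$, where $x$ is the position of the parent;
- a root, drawn from $\eta_0$.

The scheme chooses the parents, the moments at which generations end, the moment to stop, and a final estimate $\widehat\lambda$. Each choice may be any measurable function of the whole history, including all positions, and of auxiliary randomness.

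This definition covers every resampling rule, weighted walkers, stochastic reconfiguration, and branching with any feedback on a population of size at most $N$. It also covers repeated runs and extrapolation in the population size or in the lag.

A scheme is *$\varepsilon$-accurate* on a class $\mathcal C$ if $\mathbb P(|\widehat\lambda-\lambda|\le\varepsilon)\ge2/3$ for every model in $\mathcal C$. We denote by $\mathcal T(\mathcal C;\varepsilon,N)$ the least budget of such a scheme.

## 3 Numerical Estimators

### 3.1 Fixed Lag Estimator

DMC starts from $N$ independent draws from $\eta_0$. If $\eta_p^N$ is the empirical measure of generation $p$, the next generation consists of $N$ conditionally independent draws from $\Phi(\eta^N_p)$. The estimator studied in [2] is
$$
\overline\mu_n^{l,N}(\varphi)=\frac{\mu_n^{l,N}(\varphi)}{\mu_n^{l,N}(1)},\qquad
\mu_n^{l,N}(\varphi)=\frac1n\sum_{k=0}^{n-1}\eta^N_{k+l}(\varphi)\prod_{p=k}^{k+l-1}\eta_p^N(G). \tag{3.1}
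$$
Its budget is $(n+l)N$. Taking $\varphi=G$ gives an estimate of $\lambda$.

### 3.2 Multi-Lag Estimator

The same run yields $\widehat u_j=\mu_n^{j,N}(1)$ for $0\le j\le l$. Extracting an eigenvalue from such a sequence is an old idea; see the Lanczos method of [5]. We use the following version.

Given a class of models, let $\mathcal U$ be the set of vectors $(\lambda',u'_0,\dots,u'_l)$ such that $\lambda'$ is the eigenvalue of a model $Q'$ in the class and $u'_j=\nu (Q')^j(1)$ for some probability measure $\nu$. With $e_j=\widehat u_j-u'_j$, define
$$
\Delta(\lambda',u')=\sum_{j=0}^{l-1}2^{j-l}(\lambda')^{-j}\Big(|e_{j+1}-\lambda'e_j|+\frac{|e_j|}{l}\Big). \tag{3.2}
$$
Fix a dense sequence in $\mathcal U$ and take its first point at which $\Delta\le\inf_{\mathcal U}\Delta+\varepsilon^2$. The *multi-lag estimator* is the coordinate $\lambda'$ of that point.

## 4 Main Results

### 4.1 Assumptions

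Fix $A>1$, $\theta\in(0,1)$ and $\kappa>0$. We always suppose that $A^{-1}\le G\le A$.

**(A1)** There is a probability measure $\beta$ with $\theta\beta\le M(x,\cdot)\le\theta^{-1}\beta$ for all $x$.

**(A2)** For all $l\ge0$, all $x,x'$ and all probability measures $\mu,\nu$,
$$Q^l(1)(x)\le A\,Q^l(1)(x'),\qquad \|\Phi^l(\mu)-\Phi^l(\nu)\|_{\rm tv}\le Ae^{-\kappa l}.$$

Let $\mathcal C_1$ and $\mathcal C_2$ be the corresponding classes. A superscript "rev" denotes the reversible subclass. Set
$$
l_\varepsilon=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\quad\text{for }\mathcal C_1,\qquad l_\varepsilon=\log(1/\varepsilon)\quad\text{for }\mathcal C_2 .
$$
Up to the normalization of $G$, (A1) is the assumption of [2]. It implies (A2), with constants depending only on $(A,\theta)$ [8, Chapter 4].

Under (A2), the sequence $\Phi^l(\mu)$ converges to the unique fixed point $\eta_\infty$. Write $\overline Q=Q/\lambda$. Since $\eta_\infty\overline Q^l(1)=1$, we have
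$$
A^{-1}\le\overline Q^l(1)\le A,\qquad \|\overline Q^l(\varphi-\eta_\infty(\varphi))\|\le2A^2e^{-\kappa l}\|\varphi\|. \tag{4.1}
$$

### 4.2 The Cost of a Finite Population

**Theorem 4.1.** *Let $\mathcal C\in\{\mathcal C_1,\mathcal C_2\}$. There exist $c,\varepsilon_0>0$ such that, for all $N\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$
\mathcal T(\mathcal C^{\rm rev};\varepsilon,N)\ \ge\ \frac{c}{\varepsilon^{2}}\Big(1+\frac{l_\varepsilon}{N}+N^{-13}e^{c\,l_\varepsilon/N}\Big).
$$

*Proof.* The three terms are Propositions A.1, A.2 and A.3. ∎

The idea is as follows. Each walker carries a nearly fair sign $y$, and $G=1+\omega y$. The Feynman-Kac measure tilts each sign by about $\omega$, so a sum of signs over $L$ steps is of order $\omega L$.

A scheme can reproduce this tilt along its surviving lineage. It cannot reproduce it in the sum over *all* nearby relatives, including those that it kills. That sum is controlled by martingales, and is of order $\sqrt{NL}$ whatever the selection rule.

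We construct two models that differ essentially through a product of $k$ such sums. Up to a common scale, their eigenvalues differ by $(\omega L)^k$, while the scheme receives a signal of size $(NL)^{k/2}$. The scale is exponentially small in $kL$, with an extra logarithm under (A1). Taking $L$ to be a large multiple of $N$ therefore allows $k$ of order $l_\varepsilon/N$.

### 4.3 Matching Upper Bounds

**Theorem 4.2.** *Let $\mathcal C\in\{\mathcal C_1,\mathcal C_2\}$. There exist $C,\varepsilon_0>0$ such that, for all $N\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$
\mathcal T(\mathcal C;\varepsilon,N)\le C\varepsilon^{-2}e^{Cl_\varepsilon/N}.
$$
*This is achieved by DMC with $l=\lceil Cl_\varepsilon\rceil$, using (3.1) for $\mathcal C_2$ and the multi-lag estimator for $\mathcal C_1$.*

*Proof.* Using fewer walkers if necessary, we may assume that $N\le\lceil l_\varepsilon\rceil$. Put
$$\overline\eta=\frac1n\sum_{k<n}\eta_k^N,\qquad \mathcal E_j(\varphi)=\lambda^{-j}\big(\mu_n^{j,N}(\varphi)-\overline\eta Q^j(\varphi)\big).$$
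By Lemma B.1 and (4.1), for $j\le l$,
$$
\|\mathcal E_j(G-\lambda)\|_2\le C\sigma,\qquad\|\mathcal E_j(1)\|_2\le Cl\sigma,\qquad \sigma=\frac{e^{Cl/N}}{\sqrt{nN}}. \tag{4.2}
$$
Choose the least $n$ with $\sigma\le c\varepsilon$, where $c$ is small. The budget is then as claimed.

For $\mathcal C_2$ we have
$$
\overline\mu^{l,N}_n(G)-\lambda=\frac{\overline\eta\,\overline Q^l(G-\lambda)+\mathcal E_l(G-\lambda)}{\overline\eta\,\overline Q^l(1)+\mathcal E_l(1)} .
$$
Apply (4.1), (4.2) and Markov's inequality. With probability at least $2/3$, the denominator is at least $1/(2A)$ and the numerator is at most $C(e^{-\kappa l}+\sigma)\le\varepsilon/(2A)$ in absolute value.

For $\mathcal C_1$, the true $\lambda$ and the numbers $u_j=\overline\eta Q^j(1)$ form a point of $\mathcal U$. Since $\widehat u_{j+1}=\mu_n^{j,N}(G)$,
$$
\Delta(\lambda,u)=\sum_{j<l}2^{j-l}\big(|\mathcal E_j(G-\lambda)|+|\mathcal E_j(1)|/l\big).
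$$
By (4.2) this is at most $C\sigma$ with probability at least $2/3$. Apply Lemma B.2 to $(\lambda,u)$ and the selected point $(\widehat\lambda,u')$, writing $u-u'=(\widehat u-u')-(\widehat u-u)$. On the same event,
$$
|\widehat\lambda-\lambda|\le C(\sigma+\varepsilon^2)\big(1+l|\widehat\lambda-\lambda|\big)+(C/l)^{l/2}.
$$
The last term is at most $\varepsilon/4$ by the choice of $l$, and $l\varepsilon$ is small. Hence $|\widehat\lambda-\lambda|\le\varepsilon$. ∎

### 4.4 The Choice of $N$ and $l$

**Corollary 4.1.** *Let $\mathcal C$ be $\mathcal C_1$, $\mathcal C_2$ or one of their reversible subclasses.*

1. *As $\varepsilon\to0$, one has $\mathcal T(\mathcal C;\varepsilon,N_\varepsilon)=\mathcal O(\varepsilon^{-2})$ if and only if $\liminf N_\varepsilon/l_\varepsilon>0$.*
2. *For small $\varepsilon$ and all $N\le c\,l_\varepsilon/\log l_\varepsilon$,*
$$\varepsilon^{-2}e^{c\,l_\varepsilon/N}\le\mathcal T(\mathcal C;\varepsilon,N)\le\varepsilon^{-2}e^{Cl_\varepsilon/N}.$$

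*Proof.* Combine the two theorems. In the second range, the exponential absorbs the factor $N^{-13}$ and the constants. ∎

**Corollary 4.2.** *Let $0<b\le\varepsilon_0/2$ and $V\ge1$. Suppose that an $N$-walker scheme with budget $T=\lceil V/b^2\rceil$ is $(b+\sqrt{V/T})$-accurate on $\mathcal C_2^{\rm rev}$. Then*
$$
V\ge c\max\Big\{\frac{\log(1/b)}N,\ N^{-13}b^{-c/N}\Big\}.
$$

*Proof.* Apply Theorem 4.1 with $\varepsilon=2b$. ∎

Here $b$ plays the role of the bias and $V$ that of the variance per move. At bounded variance, no scheme has worst-case bias below $e^{-CN}$. Lagged DMC with $l=N$ has bias $\mathcal O(e^{-\kappa N})$.

Under (A2), the choice $N=\mathcal O(1)$, $l\asymp\log(1/\varepsilon)$ proposed in [2] costs $\varepsilon^{-2-\Theta(1/N)}$. At that population size, a change of rule or estimator can improve only the constant in the exponent. The choice $N\asymp l\asymp\log(1/\varepsilon)$ restores the Monte Carlo cost, with the smallest possible order of $N$.

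**Remark 4.1.** Fix $N$ and $p$. An error bound of order $e^{-\kappa l}+l^p/\sqrt n$ for (3.1), uniform over $\mathcal C_1$, would give the cost $\mathcal O(\varepsilon^{-2}\log^{2p}(1/\varepsilon))$. This contradicts Theorem 4.1. So the variance law $l^2/N$ suggested in [2] cannot hold as a uniform finite-sample bound.

**Remark 4.2.** The lower bounds are worst-case statements, and the difficult models depend on $\varepsilon$. They do not cover methods that evaluate transition densities, couple the moves, or return to older generations, as depth-first DMC [3] does. Cost means simulated moves, and we make no claim about the arithmetic cost of minimizing (3.2). For $l_\varepsilon/\log l_\varepsilon\ll N\ll l_\varepsilon$, we only place $\varepsilon^2\mathcal T$ between the orders $l_\varepsilon/N$ and $e^{Cl_\varepsilon/N}$.

## Appendix A. Proofs of the Lower Bound

### A.1 Structure of Appendix

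Section A.2 treats weakly perturbed Markov chains on forests. Section A.3 reduces the problem to testing between two hidden Markov models, by Le Cam's two-point method [16, Chapter 2]. Sections A.4 and A.5 construct the models. Appendix B contains the two lemmas used for Theorem 4.2.

### A.2 Technical Results for Markov Chains on Forests

Consider a finite forest in which each vertex $w$ has a generation $|w|$, and each non-root has a parent in generation $|w|-1$. Every generation has at most $N$ vertices. Let $d$ be the graph distance, taken to be infinite between different trees. At most $N(j+1)$ vertices lie at distance $j$ from a given vertex $x$. Therefore
$$
\sum_w2^{-d(x,w)}\le4N. \tag{A.1}
$$

Let $\mathsf Z$ be a finite set with uniform law $U$, and let $P$ be a symmetric Markov matrix with $P(z,\cdot)\ge\frac78U$. Thus $\|Pf\|\le\|f\|/8$ whenever $U(f)=0$. Let $(Z_w)$ be the $P$-chain on the forest, with independent uniform roots. Since $P$ is symmetric, each tree can be re-rooted anywhere without changing the law.

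For a family of complex functions $f=(f_w)$ on $\mathsf Z$, put
$$
\mathcal Z(f)=\mathbb E\prod_w\big(1+f_w(Z_w)\big),\qquad
\nu^f_x(z)=\frac{\mathbb E\big[\prod_w(1+f_w(Z_w))\mid Z_x=z\big]}{\mathcal Z(f)} .
$$

**Lemma A.1.** *Suppose that $400N\rho\le1$ and $\|f_w\|,\|f'_w\|\le\rho$ for all $w$. Then $\mathcal Z(f)\ne0$ and*
$$
\|\nu_x^f-\nu_x^{f'}\|\le4\sum_w2^{-d(x,w)}\|f_w-f'_w\| . \tag{A.2}
$$
*In particular $\|\nu^f_x-1\|\le1/25$. If also $U(f_w)=0$ for all $w$, then, summing over the tree of $x$,*
$$
\Big\|\nu^f_x-1-\sum_wP^{d(x,w)}f_w\Big\|\le CN^3\rho^2. \tag{A.3}
$$

*Proof.* We use the belief propagation recursion [14]. Root the tree at $x$, and let $\nu_u$ be the function attached to the subtree of a child $u$. Then
$$
\nu_x=\frac{\psi}{U(\psi)},\qquad\psi=(1+f_x)\prod_u\big(1+P(\nu_u-1)\big).
$$
Moreover $\mathcal Z$ is $U(\psi)$ times the product of the corresponding quantities for the subtrees. By induction,
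$$
\|f_x-f_x'\|+\sum_u\|P(\nu_u-\nu'_u)\|\le\sum_w2^{-d(x,w)}\|f_w-f'_w\|=:s .
$$
For $f'=0$ we have $s\le4N\rho\le1/100$. Thus $\|\psi-1\|\le1/50$, and $\mathcal Z\neq0$. For general $f'$ it follows that $\|\psi-\psi'\|\le e^{1/50}s$. The map $\psi\mapsto\psi/U(\psi)$ is $3$-Lipschitz on this ball, which proves (A.2).

If $U(f_x)=0$, expanding the product gives
$$\nu_x-1=f_x+\sum_uP(\nu_u-1)+r_x,\qquad U(r_x)=0,\quad \|r_x\|\le C(N\rho)^2.$$
Iterating this identity and using (A.1) gives (A.3). ∎

### A.3 Hidden Markov Models

Given $P$ and $m:\mathsf Z\to[-\frac12,\frac12]$, define a model on $\mathsf Z\times\{-1,1\}$ by
$$
M\big((z,y),(z',y')\big)=P(z,z')\,\frac{1+y'm(z')}2,\qquad G(z,y)=1+\omega y, \tag{A.4}
$$
with $\eta_0$ uniform. It is reversible with respect to $\beta(z,y)=U(z)(1+ym(z))/2$. We call $y$ the *sign* of a walker.

**Lemma A.2.** *There exist $\omega\in(0,\frac12]$ and $q_0\in(0,\frac1{32}]$ with the following property. Suppose that $P(z,\cdot)\ge(1-4q)U$. Then (A.4) belongs to $\mathcal C_2$ if $q\le q_0$, and to $\mathcal C_1$ if $q|\mathsf Z|\le q_0$.*

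*Proof.* Choose $\omega$ with $(1+\omega)/(1-\omega)\le\sqrt A$. We have
$$(1-4q)\beta\le M(x,\cdot)\le(1+4q|\mathsf Z|)\beta,$$
which gives (A1) for small $q_0$.

For (A2), let $r(f)=\sup f/\inf f$. The lower bound on $M$ gives $r(Qf)\le\sqrt A\,(1+4q(r(f)-1))$. For small $q_0$, induction yields $r(Q^l1)\le A$.

Next, $\Phi^l(\mu)$ is the terminal law of an $l$-step chain with kernels $M(x,dx')g(x')/M(g)(x)$, where $g=Q^j(1)$ and $j=l-1,\dots,0$. The rows of each kernel dominate a common measure of mass at least $1-8qA$. It remains to take $8q_0A\le e^{-\kappa}$. ∎

We fix these values of $\omega$ and $q_0$ from now on.

**Lemma A.3.** *Let $m^+$ and $m^-$ define two models as in Lemma A.2, with the same $P$ and with $|\lambda^+-\lambda^-|>2\varepsilon$. Suppose that an $N$-walker scheme with budget $T$ is $\varepsilon$-accurate on $\mathcal C^{\rm rev}$. Then there is a deterministic $N$-walker scheme with budget $T$ that observes only signs, and whose sign sequences have laws satisfying $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\ge2/25$.*

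*Proof.* We hide the state by a random relabelling, as is standard in query lower bounds. Add to the state a tag in $\{1,\dots,D\}$, redrawn uniformly at each move. Relabel the pairs $(z,\text{tag})$ by a uniformly random permutation. This changes neither $G$, $\eta_0$, $\lambda^\pm$, reversibility, nor the bounds used in Lemma A.2.

Until a tag is repeated, each new label is uniform among the unused labels, independently of the hidden states and the signs. A scheme that sees only signs can generate such labels itself. For large $D$ it therefore succeeds with probability at least $2/3-T^2/D\ge3/5$ under both models.

For some value of its auxiliary randomness, the two laws of the signs are then at total variation distance at least $1/5$. Pinsker's inequality concludes the proof. ∎

**Proposition A.1.** *$\mathcal T(\mathcal C^{\rm rev};\varepsilon,N)\ge c\varepsilon^{-2}$.*

*Proof.* Take $\mathsf Z$ to be a single point and $m^\pm=\pm2\varepsilon/\omega$. Then $\lambda^\pm=1\pm2\varepsilon$ and $\mathrm{KL}\le CT\varepsilon^2$. ∎

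A scheme as in Lemma A.3 produces a forest as in Section A.2, with vertices ordered by time of creation. Let $y_w$ be the sign of $w$, except that we set $y_w=0$ for roots. For an interval $I$ in this order, $y^I$ denotes $y$ with the entries outside $I$ set to zero. We write $y^{\le v}$ and $y^{<v}$ for initial intervals.

The forest is a function of the observed signs. Summing over the hidden states shows that a sequence of $n$ signs has probability $2^{-n}\mathcal Z(ym)$, where $ym=(y_wm)_w$.

We shall use families of the form
$$
m=m_0+\delta_1\chi_1+\delta_2\chi_2,\qquad\|m_0\|\le\rho/3,\quad\|\chi_i\|\le1,\quad 400N\rho\le1 .
$$
In each case some involution of $\mathsf Z$ preserves $P$ and $m_0$, and changes the signs of $\chi_1$ and $\chi_2$. The functions $m^\pm$ correspond to $(\delta_1,\delta_2)=(\delta,\pm\delta)$, with $0<\delta\le\rho/6$. For any forest and any numbers $y_w\in[-1,1]$, define
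$$
\mathcal D(y)=\partial_{\delta_1}\partial_{\delta_2}\log\mathcal Z(ym)\big|_{\delta_1=\delta_2=0}.
$$
Let $\mathcal D_n$ be its value on a path of $n$ vertices with $y\equiv\omega$.

**Lemma A.4.** *Put $\mathcal I_v=\mathcal D(y^{\le v})-\mathcal D(y^{<v})$. Then*
$$
\log\frac{\lambda^+}{\lambda^-}\ge2\delta^2\liminf_n\frac{\mathcal D_n}n-C(\delta/\rho)^4, \tag{A.5}
$$
$$
\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le C\,\mathbb E^+\sum_v\big(\delta^2|\mathcal I_v|+(\delta/\rho)^4\big)^2. \tag{A.6}
$$
*For $R\ge1$, setting $y_w=0$ for all $|w|<|v|-R$ changes $\mathcal I_v$ by at most $CNR2^{-R}$.*

*Proof.* Let $\nu_v$ be computed from $y^{<v}m$, and put
$$
\phi_v(\delta_1,\delta_2)=\log\frac{\mathcal Z(y^{\le v}m)}{\mathcal Z(y^{<v}m)}=\log\big(1+y_vU(m\nu_v)\big).
$$
By Lemma A.1, $\phi_v$ is analytic and bounded by $1$ on the complex polydisc $|\delta_i|\le\rho/3$. The involution shows that $\phi_v(-\delta_1,-\delta_2)=\phi_v(\delta_1,\delta_2)$. Cauchy's estimates then give
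$$
\phi_v(\delta,\delta)-\phi_v(\delta,-\delta)=2\delta^2\mathcal I_v+\mathcal O\big((\delta/\rho)^4\big). \tag{A.7}
$$

On the path with $y\equiv\omega$ we have $\mathcal Z(ym)=\beta Q^n(1)$, so $n^{-1}\log\mathcal Z\to\log\lambda$. Summing (A.7) over the path proves (A.5).

For the scheme, $e^{\phi_v(\delta,\pm\delta)}=1+y_vp_v^\pm$, where $p_v^\pm\in[-\rho,\rho]$ is the conditional mean of $y_v$ given the past. The chain rule gives $\mathrm{KL}\le C\,\mathbb E^+\sum_v(p_v^+-p_v^-)^2$. With (A.7), this proves (A.6).

Finally, by (A.2) the truncation changes $\phi_v$ by at most $C\rho^2NR2^{-R}$ on the polydisc. Cauchy's estimate for the mixed derivative gives the last claim. ∎

### A.4 A Hidden Chain That Averages the Signs

Let $k\ge0$ and $L\ge\max(N,L_0)$ be integers, where $L_0$ is a large constant. Set
$$
H=30L,\qquad J=(k+1)H,\qquad a=q^{6L},\qquad\rho=q^{4L},
$$
where $q=q_0$ for $\mathcal C_2$ and $q=q_0/J^2$ for $\mathcal C_1$. In both cases there is $c_1>0$ such that
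$$
J\le c_1l_\varepsilon\quad\Longrightarrow\quad\varepsilon\le q^{5J}. \tag{A.8}
$$
Let $\Lambda\in(2,1/q)$ solve $q(\Lambda+\Lambda^{-1})=1$. Let $W$ be the walk on $\mathbb Z$, started at $0$, that steps up with probability $q\Lambda$ and down with probability $q/\Lambda$.

The *probe* is a chain on pairs $(r,\sigma)$, with position $|r|<L$ and spin $\sigma=\pm1$. With probability $1-2q$ it is redrawn uniformly. Otherwise it tries to move to $(r+1,\sigma)$ or to $(r-1,\sigma)$, with probability $q$ each. If the move would leave the range, it keeps its position and redraws its spin. Its transition matrix $P_0$ is symmetric. Define
$$
\tau(r,\sigma)=\sigma\mathbf 1_{r=0},\qquad b(r,\sigma)=a(2L-1)\,\sigma\,\Lambda^r\big(1-|r|/L\big).
$$
Then $U(b)=0$ and $\|b\|\le2Lq^{5L}\le\rho/3$.

Let $\zeta$ be the time at which $|W|$ reaches $L$. A redrawn spin contributes nothing to $P_0^jb$, so
$$
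U(\tau\,P_0^jb)=aF(j),\qquad F(j)=\mathbb E\big[1-|W_{j\wedge\zeta}|/L\big]. \tag{A.9}
$$
The function $F$ is non-negative and $(1/L)$-Lipschitz, and $F(j)\ge1-j/L$. For $j\ge2L$,
$$
F(j)\le\mathbb P(W_j<L)\le\Lambda^L\,\mathbb E\Lambda^{-W_j}\le q^{-L}(2q)^j\le2^{-j}.
$$
With $F(\infty)=0$, put
$$
S_x(y)=\sum_wF(d(x,w))\,y_w .
$$

The next lemma shows that no selection rule can make these sums large. Let $\mathcal G_t$ be the history up to the end of generation $t$, taken to be trivial for $t<0$.

**Lemma A.5.** *Run a deterministic scheme that observes only signs, with $N$ walkers and budget $T$, on a model (A.4) with $\|m\|\le\rho$. There are $\mathcal G_{t+2L}$-measurable variables $X_t\ge1$ and an absolute constant $C_*$ such that*

1. *$1+|S_x(y^I)|\le X_{|x|}$ for every walker $x$ and every interval $I$;*
2. *$\mathbb E[X_t^4\mid\mathcal G_{t-2L}]\le(C_*NL)^2$;*
3. *$\sum_{t<T}\mathbb EX_t^2\le C_*LT$.*

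*Proof.* Replace $F$ by $F_0(j)=(F(j)-F(2L))\mathbf 1_{j\le2L}$, which is again $(1/L)$-Lipschitz. Since $|F-F_0|(j)\le2^{-\max(j,2L)}$ and $N\le L$, this changes $S_x$ by at most an absolute constant.

Give each root its own infinite line of virtual ancestors. Let $|x|=t$, and let $x_j$ be the ancestor of $x$ in generation $t-j$. If the last common ancestor of $x$ and $w$ is $x_i$, then $d(x,w)=2i+|w|-t$. Telescoping over $j\ge i$ gives
$$
\sum_{w\in I}F_0(d(x,w))y_w=\frac2L\sum_{j=0}^{2L-1}\ \sum_{w\in I,\ w\succeq x_j}c_{t,j}(|w|)\,y_w. \tag{A.10}
$$
Here $w\succeq x_j$ means that $w$ equals or descends from $x_j$, and for $s\ge t-j$,
$$c_{t,j}(s)=\tfrac L2\big[F_0(2j+s-t)-F_0(2j+2+s-t)\big].$$
These coefficients are deterministic and bounded by $1$. They vanish unless $|s-t|<2L$.

Fix $(t,j)$, and group the walkers of generations $\ge t-j$ into families according to their ancestor in generation $t-j$. The family of a walker is known before its sign is drawn. Let $p_w$ be the conditional mean of $y_w$ given the past.

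The partial sums of $c_{t,j}(|w|)(y_w-p_w)$, with one coordinate for each family, form an $\ell^2$-valued martingale. It has at most $4NL$ non-zero increments, each of norm at most $2$. Let $Y_{t,j}$ be its maximal norm. Since $|p_w|\le\rho$ and $4NL\rho\le1$, identity (A.10) proves the first claim with
$$
X_t=C+\frac4L\sum_{j<2L}Y_{t,j},
$$
where $C$ is absolute.

A Hilbert-valued martingale with $n$ increments of norm at most $2$ has maximal norm at least $u$ with probability at most $2e^{-u^2/(8n)}$ [15, Theorem 3.5]. Applied conditionally, this gives the second claim. Doob's inequality gives
$$\mathbb EY_{t,j}^2\le4\,\mathbb E\,\#\{w:\ ||w|-t|<2L\}.$$
Summing over $t$ gives the third claim. ∎

**Proposition A.2.** *$\mathcal T(\mathcal C^{\rm rev};\varepsilon,N)\ge c\,\varepsilon^{-2}l_\varepsilon/N$.*

*Proof.* Take $k=0$ and $L=\lfloor c_1l_\varepsilon/30\rfloor$. If $L<\max(N,L_0)$, Proposition A.1 suffices.

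Otherwise take $P=P_0$ and $m=\delta_1\tau+\delta_2b$. The involution flips the spin, and Lemma A.2 applies. By (A.9),
$$
\mathcal D(y)=a\sum_{x\ne x'}y_xy_{x'}F(d(x,x')).
$$
Hence $\liminf\mathcal D_n/n\ge a\omega^2(L-1)$ and $|\mathcal I_v|\le2aX_{|v|}$.

Choose $\delta^2=5\varepsilon/(a\omega^2L)$. By (A.8), $(\delta/\rho)^4\le Cq^L\delta^2a$. So (A.5) gives $\log(\lambda^+/\lambda^-)\ge5\varepsilon$. Since $\lambda^-\ge1/2$, it follows that $\lambda^+-\lambda^->2\varepsilon$. Lemmas A.3 to A.5 now give
$$
\frac2{25}\le C\delta^4a^2N\sum_{t<T}\mathbb E^+X_t^2\le C\delta^4a^2NLT\le C\varepsilon^2\,\frac{NT}L .\qquad∎
$$

We also need the posterior law of the probe. For $y_w\in[-1,1]$, let $\langle\cdot\rangle$ denote expectation for the probe on the forest, reweighted by $\prod_w(1+y_wb(Z_w))$ and normalized.

**Lemma A.6.** *Let $w_0,\dots,w_n$ be a simple path in the forest, and let $15L\le i\le n-15L$. Under $\langle\cdot\rangle$, the conditional mean of $\tau(Z_{w_i})$ given $Z_{w_{i-15L}}$ and $Z_{w_{i+15L}}$ is within $a$ of $aS_{w_i}(y)$.*

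*Proof.* By (A.3) and (A.9), the unconditional mean is $aS_{w_i}(y)+\mathcal O(N^3\rho^2)$.

Along the path the posterior is a Markov chain, with transitions $P_0(z,z')\nu(z')/P_0\nu(z)$. Here $\nu$ is the function of Lemma A.1 for the subtree beyond the edge in question. Since $P_0\nu\le1+2q/25$, each row dominates $1-3q$ times the probability measure $U\nu$.

The law after $15L$ steps, from any state, is therefore within $(3q)^{15L}\le q^{7L}$ of the marginal law in total variation. Each marginal gives mass at least $1/(8L)$ to every state. By Bayes' formula, the two-sided conditioning changes the law of $Z_{w_i}$ by a factor $1+\mathcal O(Lq^{7L})$.

The total error is $\mathcal O(L^3q^{8L}+Lq^{7L})$, which is at most $a$ for large $L_0$. ∎

### A.5 A Hidden Chain That Multiplies the Averages

Let $k\ge1$. We add a second component, the *relay*, with position $g\in\{0,\dots,J\}$ and spin $s=\pm1$. It moves by the same rule as the probe, except on the *marked edges* $\{jH,jH+1\}$, $1\le j\le k$.

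Suppose that the probe moves from $z$ to $z'$ while the relay crosses a marked edge. Then the new relay spin is drawn with mean $s\,a\,\tau(z)$ if the crossing is upward, and with mean $s\,a\,\tau(z')$ if it is downward.

Let $K_{z,z'}$ be the resulting relay matrix. Its transpose is $K_{z',z}$. Hence the joint matrix $P=P_0(z,z')K_{z,z'}$ is symmetric. Also $P\ge(1-4q)U$ and $|\mathsf Z|\le J^2$, so Lemma A.2 applies. Take
$$
m=b+\delta_1\chi_1+\delta_2\chi_2,\qquad\chi_1=s\mathbf 1_{g=0},\qquad\chi_2=s\mathbf 1_{g=J}.
$$
The involution flips the relay spin. Below, $Z_w$ denotes the probe component.

Let $\Gamma$ be the set of nearest-neighbour walks from $0$ to $J$ inside $\{0,\dots,J\}$, and let $|\gamma|$ be the length of $\gamma\in\Gamma$. Each crossing of $\{jH,jH+1\}$ involves two consecutive times. Let $B(\gamma)$ list, with multiplicity over all such crossings, the time at which the walk is at $jH$.

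Given the probe, the relay has uniform marginals and is Markov along every path. A uniformly redrawn spin destroys the spin correlation. The first derivatives of $\mathcal Z$ vanish by symmetry. Therefore
$$
\mathcal D(y)=\frac1{J+1}\sum_{x\ne x'}\ \sum_{\substack{\gamma\in\Gamma\\|\gamma|=d(x,x')}}q^{|\gamma|}
\Big\langle\frac{y_x}{1+y_xb(Z_x)}\,\frac{y_{x'}}{1+y_{x'}b(Z_{x'})}\prod_{i\in B(\gamma)}a\,\tau(Z_{w_i})\Big\rangle, \tag{A.11}
$$
where $w_0,\dots,w_{|\gamma|}$ is the path from $x$ to $x'$.

Let $\Gamma_0\subset\Gamma$ consist of the walks that cross each marked edge exactly once. Then
$$
2^{-k-1}\Lambda^{-J}\le\sum_{\gamma\in\Gamma_0}q^{|\gamma|}\le\sum_{\gamma\in\Gamma}q^{|\gamma|}\le2\Lambda^{-J}. \tag{A.12}
$$
Indeed, $\Lambda^Jq^{|\gamma|}$ is the probability that $W$ begins with $\gamma$. For the upper bound, $W$ visits $J$ at most twice on average. For the lower bound, $W$ goes below its starting point with probability $\Lambda^{-2}\le1/2$. We apply this at time $0$ and at the first visit to each point $jH+1$.

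Put $\mathfrak s=a^{2k}\Lambda^{-J}/(J+1)$, and note that $\mathfrak s\ge q^{2J}$.

**Lemma A.7.** *For this family,*
$$
\liminf_n\frac{\mathcal D_n}n\ge\frac{\omega^2}4\,\mathfrak s\Big(\frac{\omega L}8\Big)^k. \tag{A.13}
$$
*For every scheme as in Lemma A.3 and every $t$, under $\mathbb P^+$,*
$$
\Big\|\max_{|v|=t}|\mathcal I_v|\Big\|_2\le CJ^6\,\mathfrak s\,(C_*NL)^{k/2}, \tag{A.14}
$$
*where an empty maximum is zero.*

*Proof.* Let $B_1(\gamma)\subset B(\gamma)$ be the times that belong to marked edges crossed exactly once. Each $i\in B_1(\gamma)$ is at distance at least $H$ from $0$, from $|\gamma|$, and from every other element of $B(\gamma)$. This is because at those times the walk is at a different multiple of $H$.

Condition on the probe at all vertices of the path outside the disjoint open windows $(i-15L,i+15L)$, $i\in B_1(\gamma)$. The variables $\tau(Z_{w_i})$, $i\in B_1(\gamma)$, become independent, with means given by Lemma A.6. Every other factor in the bracket of (A.11) is fixed by the conditioning.

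*Proof of (A.13).* When $y\equiv\omega$, every bracket in (A.11) is non-negative. To see this, cancel the two denominators against the weight $\prod_w(1+\omega b(Z_w))$ and expand the rest. Each term is a product of probe spins times a non-negative function of the probe positions. Given the positions and the redraws, the spins are constant on blocks and are independent and fair between blocks. So each term has non-negative mean.

For $\gamma\in\Gamma_0$ and $i\in B_1(\gamma)$ we have $S_{w_i}\ge\omega L/2$. The bracket is therefore at least $\frac{\omega^2}2a^{2k}(\omega L/4)^k$. At least $n-|\gamma|$ pairs $(x,x')$ are at distance $|\gamma|$. Now (A.12) and Fatou's lemma give (A.13).

*Proof of (A.14).* A marked edge that is not crossed exactly once is crossed at least three times, and contributes a factor of at most $a^3$. By Lemmas A.5 and A.6, for every interval $I$, the bracket computed with $y^I$ has absolute value at most
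$$
2a^{2k}\prod_{i\in B_1(\gamma)}X_{|w_i|}.
$$
A path in the forest first ascends and then descends. So the generations $|w_i|$ are determined by $|x|$, $|x'|$ and $|\gamma|$. Once these numbers and $\gamma$ are fixed, the product is over deterministic generations.

On each of the two arms of the path, these generations are at least $H\ge4L$ apart. Apply the Cauchy-Schwarz inequality to the two arms, and Lemma A.5(2) successively along each arm. The product has $\mathbb L_2$ norm at most $(C_*NL)^{k/2}$.

Now sum over $\gamma$, using (A.12). For a given pair of generations, the absolute contribution of its at most $N^2$ pairs $(x,x')$ to (A.11), maximized over $I$, has $\mathbb L_2$ norm at most $4N^2\mathfrak s(C_*NL)^{k/2}$.

Finally use the truncation of Lemma A.4 with $R=J^2$. Its error is at most $q^{2J}\le\mathfrak s$ for large $L_0$. The truncated $\mathcal I_v$ is a difference of two values $\mathcal D(y^I)$, and only $(R+1)^2$ pairs of generations contribute to them. Since $N\le J$, this proves (A.14). ∎

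**Proposition A.3.** *$\mathcal T(\mathcal C^{\rm rev};\varepsilon,N)\ge c\,\varepsilon^{-2}N^{-13}e^{c\,l_\varepsilon/N}$.*

*Proof.* Take $L=K_0N$, where $K_0\ge L_0$ is a large integer constant, and $k+1=\lfloor c_1l_\varepsilon/H\rfloor$. If $k<1$, Proposition A.1 suffices. Otherwise define $\delta$ by
$$
\delta^2\,\frac{\omega^2}4\,\mathfrak s\Big(\frac{\omega L}8\Big)^k=5\varepsilon .
$$
By (A.8) and $\mathfrak s\ge q^{2J}$, we have $\delta^2\le Cq^{3J}$, and so $(\delta/\rho)^4\le Cq^{14L}\delta^2\mathfrak s$. Then (A.5) and (A.13) give $\log(\lambda^+/\lambda^-)\ge5\varepsilon$, whence $\lambda^+-\lambda^->2\varepsilon$.

There are at most $T$ generations, each with at most $N\le J$ walkers. Lemma A.3, (A.6) and (A.14) give
$$
\frac2{25}\le CTJ^{13}\delta^4\mathfrak s^2(C_*NL)^k\le CTJ^{13}\varepsilon^2\Big(\frac{64C_*}{\omega^2K_0}\Big)^k .
$$
Also $J^{13}\le(30K_0N)^{13}2^{13k}$. For $K_0$ large enough, it follows that $T\ge c\,\varepsilon^{-2}N^{-13}e^k$. This is the claim. ∎

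## Appendix B. Proofs for the Upper Bound

The first lemma uses the decomposition of [2, Lemma C.1]. Its martingale structure is also exploited in [9], and second-moment bounds of this type for the weights go back to [7].

**Lemma B.1.** *Under (A2), for all $n,N,l\ge1$ and bounded $\varphi$,*
$$
\|\mathcal E_l(\varphi)\|_2\le\frac{Ae^{A^4l/(2N)}}{\sqrt{nN}}\sum_{j<l}\|\overline Q^j(\varphi)\| .
$$

*Proof.* Let $\Pi_{k,t}=\prod_{k\le p<t}(\eta_p^N(G)/\lambda)$. It is determined by the generations before $t$, and
$$\Pi_{k,t}\,\Phi(\eta^N_{t-1})=\Pi_{k,t-1}\,\eta_{t-1}^N\overline Q.$$
Hence $V_s=\Pi_{k,s}\,\eta_s^N\overline Q^{t-s}(1)$, $k\le s\le t$, is a martingale. By (4.1), $V_k\le A$, and the conditional variance of $V_s$ is at most $A^2\Pi_{k,s}^2/N\le A^4V_{s-1}^2/N$. Therefore
$$\mathbb E\,\Pi_{k,t}^2\le A^2e^{A^4(t-k)/N}.$$
Telescoping gives
$$
\mathcal E_l(\varphi)=\sum_{j<l}\frac1n\sum_{k<n}\Pi_{k,k+l-j}\big[\eta^N_{k+l-j}-\Phi(\eta^N_{k+l-j-1})\big](\overline Q^j\varphi).
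$$
For fixed $j$, the terms are martingale differences in $k$. Each has second moment at most $A^2e^{A^4l/N}\|\overline Q^j\varphi\|^2/N$. Minkowski's inequality in $j$ finishes the proof. ∎

For the second lemma we use classical facts about a Hilbert-Schmidt operator $B$ with eigenvalues $\mu_i$ [10, Section XI.6]. One has $\sum|\mu_i|^2\le\|B\|_{\rm HS}^2$. The function $D(z)=\prod_i(1-z\mu_i)e^{z\mu_i}$ is entire, and $D(z)(I-zB)^{-1}$ extends to an entire function. Both are bounded in norm by $\exp\{\frac12(1+|z|^2\|B\|^2_{\rm HS})\}$; this is Carleman's inequality.

**Lemma B.2.** *Let $(\lambda,u)$ and $(\lambda',u')$ be points of $\mathcal U$ for the class $\mathcal C_1$, labelled so that $\lambda\ge\lambda'$. Put $w=u-u'$. Then*
$$
\lambda-\lambda'\le C\sum_{j<l}2^{j-l}\lambda^{-j}|w_{j+1}-\lambda'w_j|+(C/l)^{l/2}.
$$

*Proof.* We may assume that $\lambda>\lambda'$. Extend $u_j=\nu Q^j(1)$ to all $j\ge0$, and likewise $u'_j$.

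By (4.1), $h=\lim_j\overline Q^j(1)$ exists and lies in $[c,C]$. Moreover $B\varphi=Q\varphi-\lambda h\,\eta_\infty(\varphi)$ satisfies $\|B^j\varphi\|\le C(\lambda e^{-\kappa})^j\|\varphi\|$, where $\kappa$ is the rate implied by (A1).

By (A1), $B$ has a density with respect to $\beta$ that is bounded by $C$. So $B$ is Hilbert-Schmidt on $\mathbb L_2(\beta)$, with $\|B\|_{\rm HS}\le C$. It maps $\mathbb L_2(\beta)$ boundedly into the bounded functions, and its spectral radius is at most $\lambda e^{-\kappa}$.

Since $|\log((1-x)e^x)|\le C|x|^2$ for $|x|\le e^{-\kappa}$, we have $|D(z)|\ge c$ for $|z|\le1/\lambda$. Also
$$
\mathsf F(z):=\sum_{j\ge0}u_jz^j=\frac{\nu(h)}{1-\lambda z}+\nu\big((I-zB)^{-1}(1-h)\big).
$$
Write $(I-zB)^{-1}=I+zB(I-zB)^{-1}$ and apply Carleman's inequality. It follows that $(1-\lambda z)D(z)\mathsf F(z)$ is entire and bounded by $Ce^{C|z|^2}$.

Let $\widetilde D$ and $\widetilde{\mathsf F}$ be the same objects for the second model, and consider
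$$
\Theta(z)=(1-\lambda'z)\,D(z)\widetilde D(z)\,\big(\mathsf F(z)-\widetilde{\mathsf F}(z)\big).
$$
It is the sum of $\alpha/(1-\lambda z)$ and an entire function bounded by $Ce^{C|z|^2}$, where
$$
\alpha=\nu(h)\,(1-\lambda'/\lambda)\,D(1/\lambda)\widetilde D(1/\lambda).
$$
Since $1/\lambda<1/\lambda'$, we have $|\alpha|\ge c(\lambda-\lambda')$. By Cauchy's estimate on $|z|=\sqrt l$, the coefficient of $z^l$ in $\Theta$ is within $(C/l)^{l/2}$ of $\alpha\lambda^l$.

Since $w_0=0$, the same coefficient equals $\sum_{j<l}d_{l-1-j}(w_{j+1}-\lambda'w_j)$, where the $d_i$ are the Taylor coefficients of $D\widetilde D$. Cauchy's estimate on $|z|=2/\lambda$ gives $|d_i|\le C(\lambda/2)^i$. Comparing the two expressions and dividing by $\lambda^l$ proves the lemma. ∎

## References

[1] Assaraf, R., Caffarel, M. & Khelif, A. (2000). Diffusion Monte Carlo methods with a fixed number of walkers. *Phys. Rev. E* 61, 4566.

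[2] Awadelkarim, E., Caffarel, M., Del Moral, P. & Jasra, A. (2024). On the particle approximation of lagged Feynman-Kac formulae. arXiv:2407.15494.

[3] Braams, B. J. (2026). A Diffusion Monte Carlo algorithm employing depth first traversal and a stack instead of a swarm. arXiv:2606.08946.

[4] Caffarel, M., Del Moral, P. & Gerber, M. (2026). Estimating the excited states of positive integral operators with Feynman-Kac particle models. arXiv:2612.35950.

[5] Caffarel, M., Gadea, F. X. & Ceperley, D. M. (1991). Lanczos-type algorithm for quantum Monte Carlo data. *Europhys. Lett.* 16, 249.

[6] Calandra Buonaura, M. & Sorella, S. (1998). Numerical study of the two-dimensional Heisenberg model using a Green function Monte Carlo technique with a fixed number of walkers. *Phys. Rev. B* 57, 11446.

[7] Cérou, F., Del Moral, P. & Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 629-649.

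[8] Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer.

[9] Del Moral, P., Gerber, M. & Jasra, A. (2026). A Lyapunov approach to lagged Feynman-Kac particle models. arXiv:2612.36287.

[10] Dunford, N. & Schwartz, J. T. (1963). *Linear Operators, Part II*. Interscience.

[11] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. & Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

[12] Hetherington, J. H. (1984). Observations on the statistical iteration of matrices. *Phys. Rev. A* 30, 2713.

[13] Nemec, N. (2010). Diffusion Monte Carlo: exponential scaling of computational cost for large systems. *Phys. Rev. B* 81, 035119.

[14] Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[15] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679-1706.

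[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[17] Umrigar, C. J., Nightingale, M. P. & Runge, K. J. (1993). A diffusion Monte Carlo algorithm with very small time-step errors. *J. Chem. Phys.* 99, 2865.
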